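# Secret key agreement on wiretap channels when the receiver can look ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Secret-key agreement with unlimited public discussion is studied over a wiretap channel whose state is known to the sender, while the legitimate receiver holds a noisy version of it. Such side information is usually absorbed into the channel output, so that its arrival time plays no role. We show that with public discussion the arrival time matters.

Our main result is the secret-key capacity of the dirty-paper wiretap channel, with any number of antennas, when both terminals get their observations in advance. It assumes jointly Gaussian observations, independent Gaussian noises at the receiver and the eavesdropper, and outputs that depend on the input and the interference only through their sum. The optimal sender amplifies the part of the interference that the receiver cannot predict and attenuates the part that it can. In the scalar case, with informative but imperfect side information, the gain over side information that arrives with the output is strictly positive and has supremum 1/2 bit. For finite alphabets we also show that look-ahead at only one terminal never increases the capacity, whereas look-ahead at both can.

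## 1. Introduction

Two terminals that share no secret can create one from the noise in their observations. Wyner [1] showed this for a broadcast channel. Maurer [2] and Ahlswede and Csiszár [3] showed that a public discussion can raise the key rate even though the eavesdropper hears all of it. Khisti [4] considered channels governed by a state sequence that the sender knows in advance. He found the capacity with discussion when the receiver and the eavesdropper have independent noises. In his Gaussian example the sender spends all its power amplifying the interference.

Suppose that the receiver also has a noisy observation of the state. The standard treatment appends this observation to the channel output; see [4], [5, Sec. II-C] and [6, Remark 1]. This is correct when the receiver never speaks. With public discussion, however, a receiver that gets its observation early can describe it before the transmission begins. The sender then learns which part of the state the receiver is missing, but the eavesdropper hears the description too. In the present paper we ask what such look-ahead is worth.

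We answer this exactly for the Gaussian model of [4] and its multi-antenna version. Two public messages from the receiver, one before the transmission and one after it, are optimal among all interactive protocols. The converse replaces the receiver's early observation by an auxiliary observation that arrives late and is correlated with the channel noise. For finite alphabets we also show that look-ahead has value only when both terminals possess it.

In related work, lower bounds for state-dependent channels without discussion, or with a forward public link, appear in [5]–[8]. Sources that are independent of the channel are treated in [9]. In those schemes the channel input cannot depend on the receiver's observation. Auxiliary receivers were introduced into key agreement by Gohari and Anantharam [10] and extended to general memoryless networks by Gohari and Kramer [11]. Our upper bound adapts this idea to a source that is observed first and drives the channel afterwards. Tightening a converse by a choice of noise correlation goes back to Sato [12] and was used for wiretap channels in [13].

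Our result on one-sided look-ahead borrows two devices. Lapidoth, Ni and Wang [14] simulate non-causal state information by matching actual states to a virtual sequence, in networks whose receivers know the state. Singh and Wilde [15] use parallel runs and a publicly announced reordering for quantum channels without state. Here only one terminal sees the symbols being matched, so we must bound what the announced matching reveals.

## 2. Problem Setup

The pairs $(S_i,T_i)$ are i.i.d. with law $p(s,t)$. The sender observes the state $S_i$ and the receiver observes the side information $T_i$. The channel $p(y,z|x,s)$ is memoryless, with input $X$, receiver output $Y$ and eavesdropper output $Z$. It has *independent noise* if $p(y,z|x,s)=p(y|x,s)\,p(z|x,s)$.

The inputs satisfy $\frac1n\sum_i E[c(X_i)]\le P$, where $P>0$, $c\ge0$, and $c(x_0)=0$ for some letter $x_0$. Every optimization over input distributions below is subject to $E[c(X)]\le P$. Alphabets are finite except in the Gaussian case. Logarithms are to base 2 unless stated otherwise, and $h_2$ is the binary entropy function.

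### 2.1 Public Discussion

The sender and the receiver have independent private randomness $M_s$ and $M_r$. Before each channel use, and after the last one, they exchange finitely many public messages from finite alphabets, with no limit on the rate. Each message and each channel input is a function of what its author has observed so far. We write $F$ for the whole transcript.

At the end the sender computes a key $K$ and the receiver a key $L$, both in a set of size $2^{O(n)}$. As in [4], a rate $R$ is achievable if

$$\Pr(K\ne L)\to0,\qquad \tfrac1n I(K;Z^n,F)\to0,\qquad \liminf \tfrac1nH(K)\ge R .$$

### 2.2 Timing of the Side Information

A terminal's observation is

- *non-causal* (n), or known with *look-ahead*, if the whole sequence is available at the start;
- *causal* (c) if its $i$th symbol arrives at the start of the discussion preceding channel use $i$;
- *delayed* (d), for the receiver only, if $T_i$ arrives together with $Y_i$.

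We write $C_{ab}$ for the secret-key capacity when the sender has timing $a$ and the receiver has timing $b$. Absorbing $T$ into the output gives $C_{\rm nd}$. Under independent noise, [4, Theorem 5] states that

$$C_{\rm nd}=\max_{p(x|s)} I(X,S;Y,T|Z). \tag{1}$$

## 3. Main Results

We first give bounds on $C_{\rm nn}$, then compare the different timings, and finally show that the bounds meet in the Gaussian case.

### 3.1 Look-Ahead at Both Terminals

**Theorem 1.** *We have $C_{\rm nn}\ge R^-$, where*

$$R^-=\max_{p(x|s,t)}\big[I(S;T)+I(X,S;Y|T)-I(T,Y;Z)\big]. \tag{2}$$

Under independent noise, the chain rule turns the bracket into either of the forms

$$I(S;T)-I(T;Z)+I(X,S;Y|Z,T)=I(S;T)+I(X,S;Y,Z|T)-I(X,S;Z). \tag{3}$$

In the scheme behind (1), the receiver must eventually describe $T^n$ to the sender. Doing so before the transmission allows the input to depend on $T$.

**Theorem 2.** *Let $J$ be an auxiliary output with law $p(j|s)\,p(y,z|x,s,j)$, whose $(Y,Z)$-marginal is the given channel. Then*

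$$C_{\rm nn}\le I(S;T|J)+\sup_{p(x|s)} I(X,S;Y,J|Z), \tag{4}$$

*where the first term is evaluated under $p(s,t)p(j|s)$. This also holds for Euclidean alphabets.*

Thus $J$ is a noisy observation of the state whose noise may be correlated with that of the channel. The side information $T$ does not appear in the second term, so that term is unaffected by what the sender has learned about $T$.

**Proposition 1.** *If $p(y,z|x,s)=p(y|x,s)\,p(z|s)$, then*

$$C_{\rm nn}=R^-=I(S;T|Z)+\max_{p(x|s,t)}I(X,S;Y|Z,T).$$

In contrast with (1), independent noise alone does not make $R^-$ tight. Let $S=(S^{(1)},S^{(2)})$ be two fair bits, and let $T=(\Theta,S^{(\Theta)})$ for an independent uniform $\Theta\in\{1,2\}$. Let $X\in\{1,2\}$ have no cost, and put $Y=S^{(X)}$ and $Z=X$. If the receiver announces $\Theta$ and the sender chooses the other index, then $S$ is a key of rate 2.

On the other hand, (3) equals $1-I(T;X)+H(Y|X,T)$. This can reach 2 only if $X$ is independent of $T$. But then $X=\Theta$ with probability $1/2$, so $H(Y|X,T)\le1/2$. Hence $R^-<2$.

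### 3.2 Look-Ahead at One Terminal

**Theorem 3.** *For every source and channel with finite alphabets,*

$$C_{\rm nd}=C_{\rm cd}\qquad\text{and}\qquad C_{\rm nc}=C_{\rm cn}=C_{\rm cc}.$$

No independent noise condition is needed here. The next result shows that $C_{\rm nn}$ cannot be added to the second chain of equalities.

**Proposition 2.** *Let $S$ be a fair bit, and let $T$ be obtained from $S$ through a binary symmetric channel with crossover probability $\epsilon>0$. Let $Y=X\oplus S$, let $Z$ be constant, and let $c(x)=x$. If $h_2(\epsilon)<P\le\frac12-\epsilon$, then*

$$C_{\rm cc}<C_{\rm nn}=1-h_2(\epsilon)+h_2(\epsilon+P).$$

For example, $\epsilon=0.05$ and $P=0.4$ satisfy the hypothesis.

### 3.3 Gaussian Case

Let $X,S\in\mathbb R^d$, $c(x)=\|x\|^2$, and

$$Y=\mathbf H_r(X+S)+N_r,\qquad Z=\mathbf H_e(X+S)+N_e. \tag{5}$$

The matrices $\mathbf H_r,\mathbf H_e$ are arbitrary, and $N_r,N_e$ are independent standard Gaussian vectors. Let $\mathbf H$ be $\mathbf H_r$ stacked above $\mathbf H_e$.

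The pair $(S,T)$ is zero-mean and jointly Gaussian. Write $\hat S=E[S|T]$ and $\tilde S=S-\hat S$. The covariances of $S$, $\tilde S$ and $\hat S$ are $\mathbf Q$, $\mathbf D$ and $\hat{\mathbf Q}=\mathbf Q-\mathbf D$. We assume $\mathbf D\succ0$. Define

$$\varphi(\mathbf K_1,\mathbf K_2)=\frac12\log\frac{\det(\mathbf I+\mathbf H\mathbf K_1\mathbf H^\top)}{\det\big(\mathbf I+\mathbf H_e(\mathbf K_1+\mathbf K_2)\mathbf H_e^\top\big)} .$$

**Theorem 4.** *For this model,*

$$C_{\rm nn}=\frac12\log\frac{\det\mathbf Q}{\det\mathbf D}+\max_{\mathbf A,\mathbf B}\ \varphi\big(\mathbf A\mathbf D\mathbf A^\top,\ \mathbf B\hat{\mathbf Q}\mathbf B^\top\big), \tag{6}$$

*where the maximum is over $d\times d$ matrices satisfying*

$$\operatorname{tr}\big[(\mathbf A-\mathbf I)\mathbf D(\mathbf A-\mathbf I)^\top\big]+\operatorname{tr}\big[(\mathbf B-\mathbf I)\hat{\mathbf Q}(\mathbf B-\mathbf I)^\top\big]\le P. \tag{7}$$

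*The maximum is attained by symmetric matrices with $\mathbf A\succeq\mathbf I\succeq\mathbf B\succeq0$.*

The corresponding input is given by $X+S=\mathbf A\tilde S+\mathbf B\hat S$. Amplifying $\tilde S$ creates new common randomness. Attenuating $\hat S$ hides the common randomness that the terminals already have.

Now specialize to the scalar channel of [4], where $Y$ and $Z$ are $X+S$ plus independent noises of variances $1$ and $1+\Delta$, with $\Delta\ge0$. Then

$$\varphi(v,w)=\frac12\log\frac{1+\Delta+(2+\Delta)v}{1+\Delta+v+w}.$$

**Proposition 3.** *In the scalar case with $0<D<Q$,*

$$C_{\rm nn}=\frac12\log\frac QD+\max_{\substack{P_1,P_2\ge0\\P_1+P_2\le P}}\varphi\Big(\big(\sqrt D+\sqrt{P_1}\big)^2,\ \big(\sqrt{Q-D}-\sqrt{P_2}\big)^2\Big). \tag{8}$$

*Moreover $0<C_{\rm nn}-C_{\rm nd}<\frac12$, and the constant $\frac12$ cannot be lowered.*

For $Q=\Delta=10$ and $P=D=1$, look-ahead at the receiver raises the capacity from about $2.00$ to about $2.34$ bits. When $D=Q$ the side information is useless, and (6) reduces to the capacity with discussion found in [4]. We do not determine $C_{\rm cc}$ for the Gaussian model.

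## 4. With Look-Ahead at Both Terminals

### 4.1 Proof of Theorem 1

We use two standard facts about an i.i.d. sequence of pairs $(A_i,B_i)$, where $A_i$ is finite-valued and $B_i$ is arbitrary.

- *Slepian–Wolf coding* [16]. For $r>H(A|B)$ there are functions of $A^n$ with at most $2^{nr}$ values from which, together with $B^n$, the sequence $A^n$ is recovered with vanishing error probability.
- *Privacy amplification* (the leftover hash lemma; see [17], [18]). Let $b_n(A^n)$ take at most $2^{nr}$ values, and let $0<R<H(A|B)-r$. Then there are functions $k_n(A^n)$ with $\lfloor2^{nR}\rfloor$ values that are uniform and independent of $(b_n(A^n),B^n)$, up to vanishing total variation distance.

Fix $p(x|s,t)$ and $\delta>0$. By continuity we may assume $E[c(X)]<P$. Put

$$R=H(T,Y|Z)-H(T|S)-H(Y|X,S)-3\delta .$$

This is the bracket in (2) minus $3\delta$, and we may assume it is positive.

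#### 4.1.1 Codebook Generation

Choose a Slepian–Wolf code of rate $H(T|S)+\delta$ for $T^n$ given $S^n$. Choose another of rate $H(Y|X,S)+\delta$ for $Y^n$ given $(X^n,S^n)$. Choose $k_n$ of rate $R$ for $A=(T,Y)$ and $B=Z$, with $b_n$ the pair of bin indices.

#### 4.1.2 Encoding

The receiver announces the bin index of $T^n$. The sender forms an estimate $\hat T^n$ and transmits $X_i\sim p(\cdot|S_i,\hat T_i)$.

#### 4.1.3 Secret-key generation

The receiver announces the bin index of $Y^n$, and the sender forms an estimate $\hat Y^n$. The keys are $K=k_n(\hat T^n,\hat Y^n)$ and $L=k_n(T^n,Y^n)$.

#### 4.1.4 Secrecy Analysis

Consider the ideal experiment in which the sender uses the true $T^n$. In it the tuples $(S_i,T_i,X_i,Y_i,Z_i)$ are i.i.d., so both facts apply. The actual experiment can be coupled to agree with the ideal one unless $\hat T^n\ne T^n$, an event of vanishing probability.

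Hence $\Pr(K\neq L)\to0$, and $K$ is uniform and independent of $(Z^n,F)$ up to vanishing total variation distance. By continuity of entropy, $H(K|Z^n,F)\ge nR-o(n)$. The average cost tends to $E[c(X)]<P$. ∎

### 4.2 Proof of Theorem 2

Draw $J_i\sim p(\cdot|S_i)$ for all $i$ at the start and reveal them to no one. At time $i$, draw $(Y_i,Z_i)\sim p(\cdot|X_i,S_i,J_i)$. Since $J_i$ affects nothing before time $i$, the law of the protocol is unchanged.

Let $U=(M_s,S^n)$ and $W_i=(M_r,T^n,Y^i)$. At any moment when $i$ channel uses have been made and the transcript so far is $F'$, define

$$\Phi=I\big(U;W_i\,\big|\,F',Z^i,J_{i+1}^n\big).$$

Initially $\Phi=nI(S;T|J)$. At the end, Fano's inequality and the secrecy condition give

$$H(K)\le I(K;L|Z^n,F)+o(n)\le I(U;W_n|Z^n,F)+o(n)=\Phi+o(n). \tag{9}$$

A public message does not increase $\Phi$. Indeed, let $\Gamma$ denote the conditioning variables. If the message $f$ is a function of $(U,\Gamma)$, then

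$$I(U;W_i|\Gamma)=I(U,f;W_i|\Gamma)\ge I(U;W_i|\Gamma,f).$$

The argument for the receiver's messages is symmetric.

Now consider channel use $i$, and put $\Gamma=(F',Z^{i-1},J_{i+1}^n)$. The pair $(X_i,S_i)$ is a function of $(U,\Gamma)$, and

$$(U,W_{i-1},\Gamma)\to(X_i,S_i)\to(J_i,Y_i,Z_i) \tag{10}$$

is a Markov chain. The value of $\Phi$ just after the channel use satisfies

$$\begin{aligned}
I(U;W_{i-1},Y_i|\Gamma,Z_i)&\le I(U;Y_i,J_i|\Gamma,Z_i)+I(U;W_{i-1}|\Gamma,J_i,Y_i,Z_i)\\
&\le I(U,\Gamma;Y_i,J_i|Z_i)+I(U,Y_i,Z_i;W_{i-1}|\Gamma,J_i)\\
&= I(X_i,S_i;Y_i,J_i|Z_i)+I(U;W_{i-1}|\Gamma,J_i),
\end{aligned}$$

where the equality uses (10) in both terms. The last term is the value of $\Phi$ just before the channel use. Therefore

$$H(K)\le nI(S;T|J)+\sum_{i=1}^n I(X_i,S_i;Y_i,J_i|Z_i)+o(n).$$

Let $\tau$ be an independent uniform time index, and write $X=X_\tau$ and so on. The sum, divided by $n$, is

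$$I(X,S;Y,J|Z,\tau)\le I(\tau,X,S;Y,J|Z)=I(X,S;Y,J|Z).$$

Here $S\sim p(s)$ and $E[c(X)]\le P$, which proves (4). The argument does not require finite source or channel alphabets. ∎

### 4.3 Proof of Proposition 1

Achievability follows from (3), since $T\to S\to Z$ is a Markov chain. For the converse take $J=Z$ in Section 4.2. Channel use $i$ then increases $\Phi$ by exactly $I(U;Y_i|W_{i-1},\Gamma,Z_i)$. Since $W_{i-1}$ contains $T_i$, (10) bounds this by $I(X_i,S_i;Y_i|Z_i,T_i)$. Thus

$$H(K)\le nI(S;T|Z)+\sum_{i=1}^nI(X_i,S_i;Y_i|Z_i,T_i)+o(n), \tag{11}$$

and the same time-sharing step completes the proof. ∎

## 5. With Look-Ahead at One Terminal

### 5.1 Proof of Theorem 3

Earlier information can be ignored, so it suffices to remove the look-ahead from a given protocol. We first treat a non-causal sender with a causal or delayed receiver. Discard states of probability zero.

Fix a protocol of length $n$ from a sequence that achieves rate $R$. We simulate $m$ independent runs of it with a causal sender. Until the final step, $n$ is fixed and $m\to\infty$.

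#### 5.1.1 Encoding

The sender privately draws an $m\times n$ array $\mathbf S'$ of i.i.d. virtual states, one row for each run. The simulation has $n$ stages, and stage $i$ performs channel use $i$ of every run.

In each time slot of stage $i$, the sender observes the actual state $s$. It looks for runs not yet served in this stage whose $i$th virtual state is $s$.

- If there are any, it picks one uniformly and announces its number. The terminals carry out that run's $i$th discussion and $i$th channel use. The receiver takes the slot's side information as that run's $T_i$.
- If there are none, it announces "idle" and transmits $x_0$.

The stage ends when all runs are served. After stage $n$ the terminals hold the final discussion of each run.

The length of a stage is $\max_s\tau_s$, where $\tau_s$ is the time at which all runs with virtual state $s$ have been served. Each $\tau_s$ is distributed as a sum of $m$ i.i.d. terms. A term is zero with probability $1-p(s)$, and otherwise is geometric with mean $1/p(s)$. So $\tau_s$ has mean $m$ and variance $O(m)$. The expected number of idle slots in a stage is therefore $\ell=O(\sqrt m)$.

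#### 5.1.2 Secrecy Analysis

Let $\Omega_i$ consist of the scheduling announcements in stage $i$ and the eavesdropper's outputs in its idle slots. Put $\Omega=(\Omega_1,\dots,\Omega_n)$.

The schedule depends only on the virtual states, the actual states and the sender's uniform choices. Hence, given $(\mathbf S',\Omega)$, the runs are distributed as independent executions of the original protocol with state sequences $\mathbf S'$. If $K^m$ denotes the sender's $m$ keys, the information that the eavesdropper gains about $K^m$ is therefore at most

$$m\,I(K;Z^n,F)+I(\mathbf S';\Omega). \tag{12}$$

We claim that the last term is $o(m)$. The pairs formed by a column $\mathbf S'_i$ and $\Omega_i$ are independent across stages, so it is enough to consider one stage.

The variable $\Omega_i$ is specified by the order of service, the number of idle slots before each service, and the idle outputs. With $g(x)=(1+x)\log(1+x)-x\log x$, the maximum entropy of a nonnegative integer variable of mean $x$, we get

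$$H(\Omega_i)\le\log m!+m\,g(\ell/m)+\ell\log|\mathcal Z|=\log m!+o(m).$$

Now condition on the column $\mathbf S'_i$, and suppose that it contains the letter $s$ exactly $m_s$ times. Given the earlier announcements, a particular unserved run with virtual state $s$ is served in the next slot with probability $p(s)$ divided by the number of such runs. So every sequence of announcements has probability at most

$$\prod_s\frac{p(s)^{m_s}}{m_s!}\le\frac1{m!},$$

because $m!$ times the left side is a multinomial probability. Thus $H(\Omega_i|\mathbf S'_i)\ge\log m!$, which proves the claim.

#### 5.1.3 Secret-key generation

The sender announces a Slepian–Wolf index of $K^m$ using at most $m(H(K|L)+1)$ bits. The receiver recovers $K^m$ with vanishing error probability. The leakage (12) grows by at most the length of this index.

To obtain a fixed length, use exactly $\lceil n(m+m^{2/3})\rceil$ slots, padding with idle ones. By Markov's inequality the simulation finishes in time with probability $1-o(1)$. If it does not, both terminals output a fixed key. By Fano's inequality this lowers the key entropy, and raises the leakage, by at most $o(m)$. The cost constraint holds because idle slots are free.

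Per slot, as $m\to\infty$, the key entropy tends to $H(K)/n$. The leakage is asymptotically at most

$$\tfrac1n\big[I(K;Z^n,F)+H(K|L)+1\big],$$

which vanishes as $n\to\infty$. Letting $n$ grow slowly enough with the total length shows that $R$ is achievable. Hence $C_{\rm nd}=C_{\rm cd}$ and $C_{\rm nc}=C_{\rm cc}$.

For $C_{\rm cn}=C_{\rm cc}$, the receiver draws a virtual array from $p(t)$ and does the scheduling. The sender takes each slot's actual state as the state of the announced run. Given the virtual array and the schedule, that state has law $p(s|t)$, as required. The rest of the proof is unchanged. ∎

### 5.2 Proof of Proposition 2

By Proposition 1, $C_{\rm nn}=1-h_2(\epsilon)+\max H(Y|T)$. We have $H(Y|T)\le h_2(\Pr(Y\ne T))\le h_2(\epsilon+P)$. Equality holds if $X=1$ with probability $P/(1-\epsilon)$ when $S=T$, and $X=0$ in all other cases.

Now take a protocol in which both terminals are causal. Let $\pi\le P$ and $\eta\le\min(\pi,\epsilon)$ be the time averages of $\Pr(X_i=1)$ and $\Pr(X_i=1,S_i\ne T_i)$. By concavity,

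$$\tfrac1n\sum_iH(Y_i|T_i)\le h_2(\epsilon+\pi-2\eta). \tag{13}$$

Once $(T^n,Y^n,F)$ is fixed, the joint law of the protocol factors into a function of $U$ and a function of $M_r$. So $I(U;M_r|T^n,Y^n,F)=0$. Let $\Lambda_i$ consist of $T^{i-1}$, $Y^{i-1}$ and the transcript before channel use $i$. Then (9) gives

$$H(K)\le H(T^n,Y^n|F)+o(n)\le\sum_i\big[H(T_i|\Lambda_i)+H(Y_i|T_i)\big]+o(n). \tag{14}$$

By causality, nothing up to time $i$ depends on later source symbols. Averaging over $(M_s,S^{i-1})$ in the sender's factor and over $M_r$ in the receiver's factor therefore gives

$$\Pr(\Lambda_i=\lambda,S_i=s,T_i=t,X_i=x)=p(s,t)\,a(\lambda,s,x)\,b(\lambda,t)$$

for some nonnegative functions $a$ and $b$.

Put $\gamma=(1-\epsilon)/\epsilon$ and $\rho=b(\lambda,1-s)/b(\lambda,s)\in[0,\infty]$. The odds of the event $T_i=1-s$ are $\rho/\gamma$ given $(\lambda,s,x)$. Given $\lambda$ alone they are at most $\gamma\rho$. Hence

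$$e_i(\lambda,s):=\Pr(T_i=1-s\,|\,\lambda)\le\gamma^2\Pr(T_i\ne s\,|\,\lambda,s,x).$$

Write $e_i=e_i(\Lambda_i,S_i)$. Then $H(T_i|\Lambda_i)=E[h_2(e_i)]$ and $E[X_ie_i]\le\gamma^2\Pr(X_i=1,S_i\neq T_i)$. Bound $h_2(e_i)$ by $1$ when $X_i=0$ and by $2\sqrt{e_i}$ when $X_i=1$. Jensen's inequality then yields

$$\tfrac1n\sum_iH(T_i|\Lambda_i)\le1-\pi+2\gamma\sqrt\eta .$$

Combining this with (11), (13) and (14),

$$C_{\rm cc}\le\max_{\pi,\eta}\Big[\min\big\{1-h_2(\epsilon),\ 1-\pi+2\gamma\sqrt\eta\big\}+h_2(\epsilon+\pi-2\eta)\Big].$$

The bracket is continuous on a compact set. Its last term is below $h_2(\epsilon+P)$ unless $(\pi,\eta)=(P,0)$. At that point its first term is $1-P<1-h_2(\epsilon)$. So the maximum is strictly less than $C_{\rm nn}$. ∎

## 6. Gaussian Case

Write $V=X+S$, and let $N$ be $N_r$ stacked above $N_e$. Sections 6.1 and 6.2 use natural logarithms. For the input defined by

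$$V=\mathbf A\tilde S+\mathbf B\hat S, \tag{15}$$

the power $E\|X\|^2$ is the left side of (7), and

$$I(S;T)+I(X,S;Y,Z|T)-I(X,S;Z)=\frac12\log\frac{\det\mathbf Q}{\det\mathbf D}+\varphi\big(\mathbf A\mathbf D\mathbf A^\top,\mathbf B\hat{\mathbf Q}\mathbf B^\top\big). \tag{16}$$

### 6.1 Proof of Theorem 4: Lower Bound

By continuity we may assume that (7) is strict. The receiver replaces $T$ by a finite-valued function $T'$ of $T$ that approximates $\hat S$ in mean square. It also replaces $Y$ by a finite quantization $Y'$. The sender uses $V=\mathbf A(S-T')+\mathbf BT'$, for which $E\|X\|^2<P$ when $T'$ is fine enough.

The scheme of Section 4.1 applies, since $T'$ and $Y'$ are finite-valued. Even after a decoding error, $\|X_i\|$ is at most a constant times $1+\|S_i\|$. By the Cauchy–Schwarz inequality, errors thus add only $o(1)$ to the power. Refining $Y'$ in the second form of (3), we achieve

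$$I(S;T')+\big[h(Y,Z|T')-h(N)\big]-\big[h(Z)-h(N_e)\big].$$

The vector $V$ is $\mathbf A\tilde S$ plus a function of $T$. So the first bracket is at least

$$h(Y,Z|T)-h(N)=\tfrac12\log\det(\mathbf I+\mathbf H\mathbf A\mathbf D\mathbf A^\top\mathbf H^\top).$$

The second bracket is at most $\frac12\log\det(\mathbf I+\mathbf H_eE[VV^\top]\mathbf H_e^\top)$.

As $T'\to\hat S$, the matrix $E[VV^\top]$ tends to $\mathbf A\mathbf D\mathbf A^\top+\mathbf B\hat{\mathbf Q}\mathbf B^\top$. Also $\liminf I(S;T')\ge I(S;\hat S)=I(S;T)$, by lower semicontinuity of mutual information. Hence (16) is achievable. ∎

### 6.2 Proof of Theorem 4: Upper Bound

The optimization depends on $\mathbf B$ only through $\mathbf B\hat{\mathbf Q}^{1/2}$. The constraint (7) confines $(\mathbf A,\mathbf B\hat{\mathbf Q}^{1/2})$ to a compact set, so the maximum is attained.

We may assume that $\mathbf H_r$ has full column rank. Otherwise append the rows $\delta\mathbf I$ to it, with fresh noise. This cannot lower the capacity, and by compactness the right side of (6) converges to its original value as $\delta\to0$. Limit points of maximizers are maximizers, so the ordering $\mathbf A\succeq\mathbf I\succeq\mathbf B\succeq0$ also passes to the limit.

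#### 6.2.1 The Optimal Input

Let $\boldsymbol\Sigma=(\mathbf H^\top\mathbf H)^{-1}$. The gradients of $\varphi$ in $\mathbf K_1$ and $\mathbf K_2$ are $\frac12(\mathbf G-\mathbf G_e)$ and $-\frac12\mathbf G_e$, where

$$\mathbf G=(\mathbf K_1+\boldsymbol\Sigma)^{-1},\qquad \mathbf G_e=\mathbf H_e^\top\big(\mathbf I+\mathbf H_e(\mathbf K_1+\mathbf K_2)\mathbf H_e^\top\big)^{-1}\mathbf H_e .$$

We have $\mathbf G\succ\mathbf G_e$ for all $\mathbf K_1,\mathbf K_2\succeq0$. To see this, note that $\big(\mathbf K_1+\mathbf K_2+(\mathbf H_e^\top\mathbf H_e+\theta\mathbf I)^{-1}\big)^{-1}$ decreases to $\mathbf G_e$ as $\theta\downarrow0$. It is $\prec\mathbf G$ as soon as $\theta\mathbf I\prec\mathbf H_r^\top\mathbf H_r$.

Fix a maximizer $(\mathbf A,\mathbf B)$ and evaluate $\mathbf G,\mathbf G_e$ there. The constraint (7) is convex and strictly feasible. So there is a multiplier $\mu\ge0$, equal to zero if (7) is slack, such that

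$$(\mathbf G-\mathbf G_e)\mathbf A\mathbf D=\mu(\mathbf A-\mathbf I)\mathbf D,\qquad -\mathbf G_e\mathbf B\hat{\mathbf Q}=\mu(\mathbf B-\mathbf I)\hat{\mathbf Q}.$$

If $\mu=0$, then $\mathbf A=0$. Replacing $\mathbf A$ by $\mathbf I$ would then save power and strictly increase $\varphi$, a contradiction. Thus $\mu>0$, and every maximizer meets (7) with equality. After redefining $\mathbf B$ on the kernel of $\hat{\mathbf Q}$, we obtain

$$\mathbf A^{-1}=\mathbf I-\frac{\mathbf G-\mathbf G_e}{\mu},\qquad \mathbf B^{-1}=\mathbf I+\frac{\mathbf G_e}{\mu},\qquad \mathbf B^{-1}-\mathbf A^{-1}=\frac{\mathbf G}{\mu}. \tag{17}$$

In particular $\mathbf A$ is symmetric and invertible.

We next show that $\mathbf A\succ0$. Suppose that $\mathbf D^{1/2}\mathbf A\mathbf D^{1/2}$ has a unit eigenvector $u$ with a negative eigenvalue. Put

$$\mathbf A'=\mathbf A\mathbf D^{1/2}(\mathbf I-2uu^\top)\mathbf D^{-1/2}.$$

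Then $\mathbf A'\mathbf D\mathbf A'^\top=\mathbf A\mathbf D\mathbf A^\top$ and $\operatorname{tr}(\mathbf A'\mathbf D)>\operatorname{tr}(\mathbf A\mathbf D)$. So $(\mathbf A',\mathbf B)$ is a maximizer for which (7) is slack, which is impossible. It now follows from (17) that $\mathbf A\succ\mathbf I\succeq\mathbf B\succ0$.

#### 6.2.2 The Auxiliary Output

Put $\bar N=\boldsymbol\Sigma\mathbf H^\top N$, which has covariance $\boldsymbol\Sigma$. Put $N^\perp=N-\mathbf H\bar N$, which is independent of $\bar N$. The pair $(Y,Z)$ is in linear one-to-one correspondence with $(\bar Y,N^\perp)$, where $\bar Y=V+\bar N$. Define

$$J=S+\mathbf A^{-1}\bar N+N_0,\qquad N_0\sim\mathcal N(0,\mathbf A^{-1}/\mu), \tag{18}$$

with $N_0$ independent of everything else. The law of $J$ given $(X,S)$ does not depend on $X$, so Theorem 2 applies.

**Lemma 1.** *Under the input (15), the vector $\bar Y-\mathbf BJ$ is independent of $(J,T)$ and has covariance $\mathbf B/\mu$. Moreover*

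$$I(T;Y,Z|J)=0,\qquad I(X,S;J|T,Y,Z)=0. \tag{19}$$

*Proof.* Let $\xi=\mathbf A\tilde S+\bar N$, which has covariance $\mathbf G^{-1}$. The variables $T,\xi,N_0,N^\perp$ are independent, and

$$\bar Y=\mathbf B\hat S+\xi,\qquad J=\hat S+\mathbf A^{-1}\xi+N_0 .$$

By (17),

$$\mathbf B^{-1}(\bar Y-\mathbf BJ)=\mathbf G\xi/\mu-N_0 .$$

The cross-covariance of this vector with $\mathbf A^{-1}\xi+N_0$ is $\mathbf A^{-1}/\mu-\mathbf A^{-1}/\mu=0$. Its own covariance is $\mathbf G/\mu^2+\mathbf A^{-1}/\mu=\mathbf B^{-1}/\mu$. Since all variables are jointly Gaussian, this proves the first assertion and the first identity in (19).

For the second identity, write $J=\hat S+\mathbf A^{-1}(\bar Y-\mathbf B\hat S)+N_0$. This is a function of $(T,Y,Z)$ plus noise independent of $(X,S,T,Y,Z)$. ∎

#### 6.2.3 Evaluating the Bound

We first show that the law of $(X,S)$ under (15) attains the supremum in (4). For every input, $I(X,S;Y,J|Z)$ equals $h(Y,J|Z)$ minus a fixed constant. Let $q$ be the Gaussian density of $(J,Y,Z)$ under (15). For any input of finite power,

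$$h(Y,J|Z)\le-E\log q(Y,J|Z)=-E\log q(J,Y,Z)+E\log q(Z), \tag{20}$$

with equality under (15).

By Lemma 1, $q(J,Y,Z)$ factors, up to a constant, into a density of $J$, a density of $N^\perp$, and the $\mathcal N(0,\mathbf B/\mu)$ density at $\bar Y-\mathbf BJ$. The laws of $J$ and $N^\perp$ do not depend on the input. Also, $\bar Y-\mathbf BJ$ and $Z$ equal $V-\mathbf BS$ and $\mathbf H_eV$ plus fixed zero-mean noises that are independent of $(X,S)$.

Up to a constant that does not depend on the input, the right side of (20) is therefore

$$\tfrac12E\big[\mu(V-\mathbf BS)^\top\mathbf B^{-1}(V-\mathbf BS)-V^\top\mathbf G_eV\big]=\tfrac\mu2E\|V-S\|^2+\tfrac\mu2E\big[S^\top(\mathbf B-\mathbf I)S\big].$$

The equality uses $\mu\mathbf B^{-1}=\mu\mathbf I+\mathbf G_e$. This expression depends on the input only through $E\|X\|^2$, and it increases with that quantity. The input (15) has power exactly $P$ and gives equality in (20). It therefore attains the supremum.

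It remains to evaluate (4) under (15). Since $T\to S\to J$ is a Markov chain,

$$I(S;T|J)=I(S;T)-I(T;J).$$

Since $T\to(X,S)\to(Y,Z,J)$ is a Markov chain, (19) gives

$$\begin{aligned}
I(X,S;Y,J|Z)&=I(T;Y,Z,J)+I(X,S;Y,Z,J|T)-I(X,S;Z)\\
&=I(T;J)+I(X,S;Y,Z|T)-I(X,S;Z).
\end{aligned}$$

Adding the last two displays gives (16), which completes the proof. ∎

### 6.3 Proof of Proposition 3

The function $\varphi(v,w)$ is strictly increasing in $v$ and strictly decreasing in $w$. Putting $P_1=(A-1)^2D$ and $P_2=(B-1)^2(Q-D)$ in Theorem 4, and choosing the better signs, gives (8).

To evaluate $C_{\rm nd}$ we may take $T=\hat S$, since the rest of $T$ is independent noise. Formula (1) remains valid in the Gaussian case. It follows from Theorems 1 and 2 applied to the output $(Y,T)$, with no early side information, constant $J$, and the output quantized as in Section 6.1.

For given second moments, $h(Y,T|Z)$ is maximized by a Gaussian law. So we may take $X=aS+X'$ with independent $X'\sim\mathcal N(0,r)$. This gives

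$$C_{\rm nd}=\frac12\log\frac QD+\max_{r\ge0,\ a^2Q+r\le P}\varphi\big((1+a)^2D+r,\ (1+a)^2(Q-D)\big). \tag{21}$$

*The gain is positive.* Let $(a,r)$ be optimal in (21). In (8) choose $P_1=a^2D+r$ and $P_2=a^2(Q-D)$. The first argument of $\varphi$ is then at least its value in (21), with equality only if $r=0$ and $a\ge0$. The second argument is at most its value in (21), with equality only if $a\le0$. So the gain is strict unless $a=r=0$. In that case $P_1=P$, $P_2=0$ is strictly better.

*The gain is less than half a bit.* Let $(v,w)$ be the arguments of $\varphi$ at an optimum of (8). In (21) use the input with the same joint law of $(X,S)$, and call its arguments $(v',w')$. Then $v'+w'=v+w$ and $1+a=E[VS]/Q$. With $\lambda=D/Q$, the Cauchy–Schwarz inequality gives

$$w'\le(1-\lambda)\Big(\sqrt{\lambda v}+\sqrt{(1-\lambda)w}\Big)^2\le(1-\lambda)(1+\lambda)\Big(\frac v2+w\Big)\le\frac v2+w .$$

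Hence $v'\ge v/2$, and

$$C_{\rm nn}-C_{\rm nd}\le\frac12\log\frac{1+\Delta+(2+\Delta)v}{1+\Delta+(2+\Delta)v/2}<\frac12 .$$

*The constant is sharp.* Take $D=P$ and let $\Delta\to\infty$. Then $\varphi(v,w)\to\frac12\log(1+v)$ uniformly on bounded sets. In (8) we can reach $v=4P$. In (21) the first argument is at most $2P+2P\sqrt{P/Q}$. Letting $Q\to\infty$ next, the lower limit of the gain is at least $\frac12\log\frac{1+4P}{1+2P}$. This tends to $\frac12$ as $P\to\infty$. ∎
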